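# The State Dimension Needed to Decompose Smooth Motion into Linear Movemes at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A moveme is a piece of trajectory generated by a linear time-invariant system with constant input. We ask how many movemes are needed to follow a smooth motion within a uniform tolerance $\varepsilon$. The switching times are free, and the system matrices are unrestricted and may be unstable. For trajectories in $\mathbb R^p$ with $r\ge2$ bounded derivatives, we prove that the optimal number $O(\varepsilon^{-1/r})$ of movemes of order $n$ always suffices if and only if
$$n\ge(1-2^{-p})(r-1).$$
No excitation or nondegeneracy condition is imposed on the trajectory. Polynomial splines need $n\ge r-1$. Counting parameters suggests $n\ge p(r-1)/(p+1)$, which is correct for one output and in general wrong for several. For every scalar trajectory of class $C^{2n+1}$ we find the leading asymptotic constant for the number of movemes. For full-state models, with $p=n\ge2$ and $r\ge n+2$, the worst-case number has order $\varepsilon^{-1/\alpha}$, where $\alpha=n+2-(n-1)/(r-2)$. If the matrices must be stable or lie in a bounded set, the worst-case gain over splines disappears.

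**Keywords:** motion primitives, switched linear systems, signal segmentation, nonlinear approximation, Hankel determinants

## 1 Introduction

The recognition and synthesis of human movement often begin by cutting a trajectory into simple pieces. Del Vecchio, Murray and Perona (2003) proposed that each piece, or *moveme*, be the response of a low-order linear system to a constant input. They showed how to recover the switching times of a slightly perturbed concatenation of movemes, assuming that each piece is minimal and that the trajectory has a corner at each switch. They chose the order and coupling of their models by experiment. Among their motivating questions were which dynamical models should be used, and whether a continuous motion can be decomposed automatically.

A measured motion is not known in advance to be a concatenation of movemes, and apparent segments can arise from continuous control (Sternad and Schaal, 1999). To compare model classes, or to decide whether a short decomposition is remarkable, one must know how many movemes an arbitrary smooth motion requires. That number is the subject of this paper.

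For polynomial pieces the answer is classical. Pieces of degree $r-1$ approximate a $C^r$ function with $O(\varepsilon^{-1/r})$ segments (Birman and Solomyak, 1967; DeVore, 1998), and the asymptotically best knots are known (Burchard and Hale, 1975; McClure, 1975). Free exponents or poles can raise the local order of approximation, as they do in Padé approximation. The local theory rests on the nonvanishing of a Hankel determinant (Chui *et al.*, 1974; see also Braess, 1986), a condition akin to the minimality assumed by Del Vecchio *et al.* Its constants deteriorate near the zeros of that determinant, and a smooth function may produce infinitely many zeros. Other work approximates particular functions by exponential sums of increasing order (Beylkin and Monzón, 2005; Plonka *et al.*, 2026). To our knowledge, the rate attainable uniformly on a smoothness class, with systems of a given order, has not been determined.

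We find the exact state dimension at which the optimal rate becomes available. For one output, half the dimension used by splines is enough, however degenerate the trajectory is. For $p$ outputs sharing their dynamics, the fraction is $1-2^{-p}$. Parameter counting fails because small, fast oscillations in one output can force a choice of dynamics that fits another output poorly.

The upper bound follows from a maximal inequality for the local modelling error. Its closest predecessors concern the regularity of roots of smooth functions (Colombini *et al.*, 1983; Colombini and Lerner, 2003; Ghisi and Gobbino, 2013). Their results for square roots correspond to one state and one output. We borrow several standard devices: Calderón–Zygmund stopping times, the counting of adaptive partitions by maximal functions (DeVore, 1998), Weierstrass division, and the link between singular values and model reduction (Adamyan *et al.*, 1971; Kung, 1978).

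Section 2 defines the model class and Section 3 states the problem. Section 4 gives the main result and its proof. Section 5 obtains finer results for two model classes considered by Del Vecchio *et al.* The lemmas are proved in the Appendix.

## 2 Movemes and Their Approximation Error

### 2.1 Definitions and choice of model class

We write $D=d/dt$ and use the maximum norm $|\cdot|$ on vectors. Intervals are closed, and $|J|$ is the length of $J$.

**Definition 2.1.** A *moveme of order $n$ with $p$ outputs* is a function $z:\mathbb R\to\mathbb R^p$ given by
$$\dot x=Ax+b,\qquad z=Hx+z_0,\qquad x\in\mathbb R^n,\tag{1}$$
where $A,b,H,z_0$ and $x(0)$ are real and otherwise arbitrary.

**Proposition 2.1.** *A function $z$ is a moveme of order $n$ if and only if $q(D)\dot z=0$ for a real monic polynomial $q$ of degree $n$. In that case, for every $h>0$, the samples $z(t+lh)$, $l\in\mathbb Z$, satisfy the recurrence with characteristic polynomial*
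$$(\zeta-1)R(\zeta),\qquad R(\zeta)=\prod_{q(\mu)=0}(\zeta-e^{\mu h}),\tag{2}$$
*where roots are counted with multiplicity.*

*Proof.* Given (1), take for $q$ the characteristic polynomial of $A$. Conversely, choose $A$ with characteristic polynomial $q$ and a cyclic vector $b$. The entries of $e^{At}b$ span $\ker q(D)$, so $\dot z=He^{At}b$ for some $H$. This is (1) with $x(0)=0$. The last claim is the Cayley–Hamilton theorem for translation by $h$ on $\ker Dq(D)$. □

Polynomials of degree at most $n$ are movemes of order $n$. If $p=n$ and $H$ is invertible, then $z$ itself solves an equation $\dot z=A'z+b'$. Invertible matrices are dense, so for $p=n$ the errors defined next are those of the full-state model.

**Definition 2.2.** For continuous $y$, let $E_n(y,J)$ be the infimum of $\sup_J|y-z|$ over movemes $z$ of order $n$. Let $N_n(y,\varepsilon)$ be the least number of intervals in a partition of $[0,1]$ with $E_n(y,J)\le\varepsilon$ on each interval.

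The pieces are not required to join. Inserting a short straight segment at each switch gives a continuous concatenation of at most $2N_n$ movemes, with error below any prescribed $\varepsilon'>\varepsilon$.

### 2.2 Basic properties

It is convenient to approximate velocities. For $m\ge0$ put
$$e_m(f,J)=\inf\Big\{\sup_J|f-g|:\ q(D)g=0\text{ for a real monic }q\text{ of degree }m\Big\},$$
and write $e_m(f)=e_m(f,[0,1])$. Integration gives
$$E_n(y,J)\le|J|\,e_n(\dot y,J).\tag{3}$$

Both errors are nonincreasing in the order and nondecreasing in the interval. They are homogeneous and 1-Lipschitz in the function, and invariant under affine changes of time. By uniform continuity of the function, they are therefore continuous in the endpoints of $J$. For positive order they tend to zero uniformly as $|J|\to0$.

**Proposition 2.2.** *Let $\Phi$ be $E_n(y,\cdot)$ or $e_n(f,\cdot)$, with $n\ge1$. Starting at $0$, make each interval as long as possible subject to $\Phi\le\varepsilon$. This greedy partition has the least possible number $N$ of intervals. If $J(t)$ is its interval containing $t$, then for every $a>0$*
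$$(N-1)\varepsilon^{1/a}\le\int_0^1\left(\frac{\Phi(J(t))}{|J(t)|^a}\right)^{1/a}dt\le N\varepsilon^{1/a}.\tag{4}$$

*Proof.* By induction and monotonicity, the $j$th greedy switch occurs no earlier than the $j$th switch of any admissible partition. By continuity, $\Phi=\varepsilon$ on every greedy interval except possibly the last. The integral equals $\sum_J\Phi(J)^{1/a}$. □

## 3 Problem Statement

Fix integers $n,p\ge1$ and $r\ge2$. The unit ball of $C^r([0,1],\mathbb R^p)$ consists of the functions whose derivatives of orders $0,\dots,r$ are bounded by one. Let
$$\mathcal N(\varepsilon)=\sup_yN_n(y,\varepsilon),\qquad0<\varepsilon\le1,$$
with the supremum taken over this ball. We wish to know for which $n$ one has $\mathcal N(\varepsilon)=O(\varepsilon^{-1/r})$.

Taylor's formula shows that $n\ge r-1$ is sufficient. On the other hand, movemes have $n+p(n+1)$ parameters, and matching a Taylor polynomial of degree $r-1$ imposes $pr$ conditions. This suggests that $n\ge p(r-1)/(p+1)$ might be enough.

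Throughout, $s=r-1$ is the smoothness of the velocity. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $n,p,r$ and on the exponent $\gamma$ when one is present.

## 4 Main Result

**Theorem 4.1.** *Let $n,p\ge1$ and $r\ge2$, and allow all the movemes of Definition 2.1.*

*(i) If $n\ge(1-2^{-p})(r-1)$, then $c\,\varepsilon^{-1/r}\le\mathcal N(\varepsilon)\le C\varepsilon^{-1/r}$.*

*(ii) If $n<(1-2^{-p})(r-1)$, there is $\alpha\in(0,r)$ such that $\mathcal N(\varepsilon)\ge c\,\varepsilon^{-1/\alpha}$.*

Define
$$\nu_m=s-\lfloor s/2^m\rfloor,\qquad m\ge0.$$
The condition in (i) is $n\ge\nu_p$. Informally, if $k$ states are already in use, then $j$ further states describe a new output to order $k+2j$. Each output thus uses half of the remaining gap $s-k$. The difficulty is that the right allocation of states changes with both time and scale. The following estimate controls all scales at once.

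**Theorem 4.2.** *Let $f$ lie in the unit ball of $C^s([0,1],\mathbb R^p)$, and put*
$$F(t)=\sup_{t\in J\subset[0,1]}\frac{e_{\nu_p}(f,J)}{|J|^s}.$$
*Then $\int_0^1F^\gamma\,dt\le C$ for every $0<\gamma<1/\nu_p$.*

### 4.1 Intermediate results and proofs of the theorems

Let $\Pi$ be the space of real polynomials of degree less than $s$. We give $\Pi$ and $\Pi^p$ the Euclidean norm $\|\cdot\|$ of the coefficients. For $P\in\Pi^p$ define
$$w_m(P)=\min_{U\subset\Pi,\ \dim U\le m}\ \max_{i,k}\operatorname{dist}(D^kP_i,U).$$
For $B\subset\{1,\dots,p\}$, the symbols $f_B$ and $P_B$ denote the components indexed by $B$. The coefficient of $\zeta^j$ in a polynomial $q$ is $q_j$.

**Lemma 4.1.** *Let $f\in C^m(J,\mathbb R^p)$, and let $q$ be real and monic of degree $m\le s$, with $|q_j|\le C_0|J|^{j-m}$. There is a solution of $q(D)g=0$ with*
$$\sup_J|f-g|\le C|J|^m\sup_J|q(D)f|,$$
*where $C$ also depends on $C_0$.*

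**Lemma 4.2.** *Let $0\le m\le s$. Then $c\,w_m(P)\le e_m(P)\le Cw_m(P)$ for all $P\in\Pi^p$. If $f\in C^s$ and $|f^{(s)}|\le\eta$ on $[0,1]$, then*
$$e_m(f,J)\le C|J|^m\big(e_m(f)+\eta\big),\qquad J\subset[0,1].\tag{5}$$

The next lemma produces a local differential equation for a space of polynomials, away from a bounded number of singular times.

**Lemma 4.3.** *Let $U\subset\Pi$ have dimension $n\ge1$. There is a set $Z\subset[0,1]$ of at most $s^2+2$ points, containing $0$ and $1$, with the following property. If $t\in[0,1]$ and $0<d\le\operatorname{dist}(t,Z)$, there is a real monic $q$ of degree $n$ such that, for all $u\in U$,*
$$|q_j|\le Cd^{j-n},\qquad(q(D)u)(t)=0,\qquad\|u\|\le Cd^{-s}\max_{j<n}|u^{(j)}(t)|.$$

Now fix $1\le\ell\le s$. For $a\in\Pi^p$ write $a\cdot P=\sum_ia_i(D)P_i$. Split $a=a^-+a^+$, where $a^-$ contains the powers below $\ell$. An approximate relation that mainly involves low derivatives allows one output to be eliminated.

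**Lemma 4.4.** *There is $\theta=\theta(p,s)>0$ with the following property. If $a\ne0$ and $\|a^+\|\le\theta\|a\|$, there is an index $i$ such that, for every $P\in\Pi^p$, every subspace $V\subset\Pi$ and every $k$,*
$$\operatorname{dist}\big(D^kP_i,\ V+\operatorname{span}\{D^jP_i:j\le\ell-2\}\big)\le C\left(\frac{\|a\cdot P\|}{\|a\|}+\max_{i'\ne i,\ k'}\operatorname{dist}(D^{k'}P_{i'},V)\right).$$
*An empty maximum is zero.*

**Lemma 4.5.** *Let $p\ell\le n\le s$. Suppose that $w_{n-(p-|B|)\ell}(P_B)\le w$ for every nonempty $B$. Then some $n$-dimensional $U\subset\Pi$ contains all $D^kP_i$ with $k<\ell$ and satisfies $\operatorname{dist}(D^kP_i,U)\le Cw$ for all $i,k$.*

The central lemma concerns a group of outputs that is much harder to fit than any of its proper subgroups. Away from a few points, the error of such a group decays at the full rate on every finer scale.

**Lemma 4.6.** *Let $\ell\ge1$ and $n=s-\ell\ge p\ell$. For each $\delta\in(0,1)$ there is $\eta=\eta(\delta,p,s)>0$ with the following property. Suppose that $f\in C^s([0,1],\mathbb R^p)$ satisfies*
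$$|f^{(s)}|\le\eta,\qquad1\le e_n(f)\le2^s,\qquad e_{n-(p-|B|)\ell}(f_B)\le\eta$$
*for every nonempty proper subset $B$. Then there is a set $Z\subset[0,1]$ of at most $s^2+2$ points, containing $0$ and $1$, such that*
$$e_n(f,J)\le Cd^{-n}|J|^s$$
*whenever $J\subset[0,1]$ and $\max(|J|,\delta)\le d\le\operatorname{dist}(J,Z)$. The constant $C$ is independent of $\delta$.*

The lower bounds come from outputs that oscillate on different time scales.

**Lemma 4.7.** *One always has $\mathcal N(\varepsilon)\ge c\,\varepsilon^{-1/r}$. Moreover, let $\lambda_1\ge\dots\ge\lambda_m\ge1$ be integers with $m\le p$ and sum $n+1$. Put $M_i=\lambda_1+\dots+\lambda_i$, and suppose that $M_i+\lambda_i\le r$ for every $i$. Then $\mathcal N(\varepsilon)\ge c\,\varepsilon^{-1/\alpha}$, where*
$$\alpha=r-(r+1-2\lambda_1)\prod_{i=2}^m\left(1-\frac{\lambda_i}{r+1-M_i}\right)\in(0,r).\tag{6}$$

We use the following partition twice. Let $Z\subset[0,1]$ be a finite set containing $0$ and $1$, and let $\delta\le1$ be a power of $1/2$. Bisect $[0,1]$ repeatedly. Keep an interval $J$ as *regular* as soon as $\operatorname{dist}(J,Z)\ge|J|$. Keep it as *residual* if it is not regular and $|J|=\delta$. We call the result the $(Z,\delta)$-partition. The parent of a kept interval is closer to $Z$ than its own length, so each length occurs at most $6|Z|$ times.

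*Proof of Theorem 4.2.* Write $n=\nu_p$. For $0\le m'<m$ and $\ell=s-\nu_m$, we have
$$s-\nu_{m'}\ge2^{m-m'}\ell\ge(m-m'+1)\ell.$$
Hence
$$\nu_{m'}\le\nu_m-(m-m')\ell,\qquad\text{and in particular}\quad m\ell\le\nu_m.\tag{7}$$

*Step 1: normalization.* We first consider dyadic intervals. Constants $\delta$ and $K\ge1$ will be chosen in Step 3, in that order. For nonempty $B$ put
$$\rho_B(I)=\frac{e_{\nu_{|B|}}(f_B,I)}{K^{|B|}|I|^s},\qquad\rho(I)=\max_B\rho_B(I).$$
Temporarily replace these numbers by zero when $|I|<2^{-M}$. Since $s-\nu_{|B|}\le\lfloor s/2\rfloor\le n$, inequality (5) gives, after rescaling,
$$\rho(J)\le Cd^{-n}\big(\rho(I)+1\big)\qquad\text{if }J\subset I,\ |J|=d|I|.\tag{8}$$

Call a pair $(I,\Lambda)$ *admissible* if $\Lambda\ge\max(1,\rho(I))$. Call $B$ *unsettled* for this pair if $\rho_B(J)>\Lambda$ for some dyadic $J\subset I$. If $\nu_{|B|}=s$, Taylor's formula gives $\rho_B\le1$, so $B$ is never unsettled.

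Let $\rho_I^*(t)$ be the maximum of $\rho(J)$ over dyadic $J$ with $t\in J\subset I$. Define
$$T_j=\sup\frac1{\Lambda^\gamma|I|}\int_I(\rho_I^*)^\gamma\,dt,$$
where the supremum is over admissible pairs with at most $j$ unsettled sets. Then $T_0\le1$, and every $T_j$ is finite because of the truncation.

*Step 2: settling one set.* Take a pair occurring in the definition of $T_j$, with $j\ge1$. Consider the maximal dyadic intervals $I'\subset I$ with $\rho(I')>\Lambda$. Outside their union, $\rho_I^*\le\Lambda$. Comparison with the parent of $I'$ gives $\rho(I')\le2^s\Lambda$.

Fix $I'$ and choose $B$ with $\rho_B(I')>\Lambda$. Put $m=|B|$ and $\ell=s-\nu_m\ge1$. Rescale $I'$ to $[0,1]$ and divide $f_B$ by $\Lambda K^m|I'|^s$. The resulting function has $s$th derivative at most $1/K$, and its error $e_{\nu_m}$ lies between $1$ and $2^s$. By (7), each nonempty proper subset $B'\subset B$ has error at most $2^s/K$ at order $\nu_m-(m-|B'|)\ell$.

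Thus Lemma 4.6 applies, with $m$ outputs and order $\nu_m$, provided that $K$ is large in terms of $\delta,p,s$. Transfer the resulting $(Z,\delta)$-partition to $I'$. For a member $J$ of length $d|I'|$, set $\Lambda_J=C_1d^{-n}\Lambda$. For a sufficiently large $C_1$, independent of $\delta,K,M$, the following statements hold.

- Every dyadic interval between $J$ and $I$ has $\rho\le\Lambda_J$. This follows from (8) and the maximality of $I'$.
- The pair $(J,\Lambda_J)$ is admissible, and each of its unsettled sets was unsettled for $(I,\Lambda)$.
- If $J$ is regular, then $B$ is no longer unsettled. This follows from Lemma 4.6 applied to the dyadic subintervals of $J$.

*Step 3: recursion.* Almost everywhere on $J$ we have $\rho_I^*\le\max(\Lambda_J,\rho_J^*)$. Summing over $J$ and then over $I'$ gives
$$T_j\le1+C\sum_{k\ge0}2^{-k(1-\gamma n)}(1+T_{j-1})+C\delta^{1-\gamma n}(1+T_j).$$
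Here $C$ is independent of $\delta,K,M$, and the series converges because $\gamma n<1$.

Choose $\delta$ so that $C\delta^{1-\gamma n}\le1/2$, and then choose $K$ as Step 2 requires. We obtain $T_j\le C(1+T_{j-1})$, and hence $T_{2^p}\le C$. The pair $([0,1],1)$ is admissible. Letting $M\to\infty$ proves the theorem with the supremum restricted to dyadic intervals.

*Step 4: arbitrary intervals.* Extend $f$ to $[-1,2]$ by its Taylor polynomials of degree $s$ at $0$ and $1$. Its $C^s$ norm remains bounded. After rescaling, the dyadic estimate applies on both $[0,2]$ and $[-2/3,4/3]$. At each dyadic length $L$, division points belonging to different grids are at least $L/3$ apart. Every $J\subset[0,1]$ therefore lies in an interval of one of the two grids of length at most $6|J|$. Monotonicity of $e_n$ completes the proof. □

*Proof of Theorem 4.1.* Suppose that $n\ge\nu_p$, and apply Theorem 4.2 to $f=\dot y$. We may take $\gamma=1/r$, since $\nu_p\le s<r$. By (3) and (4),
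$$\big(N_n(y,\varepsilon)-1\big)\varepsilon^{1/r}\le\int_0^1F^{1/r}\,dt\le C.$$
The lower bound in (i) is the first assertion of Lemma 4.7.

Suppose instead that $n+1\le\nu_p$. The numbers
$$\nu_i-\nu_{i-1}=\Big\lceil\tfrac12\lfloor s/2^{i-1}\rfloor\Big\rceil$$
are nonincreasing and satisfy $\nu_i+(\nu_i-\nu_{i-1})\le s+1=r$. Take them as $\lambda_1,\lambda_2,\dots$ until their sum reaches $n+1$, reducing the last one if necessary. At most $p$ are used, so Lemma 4.7 proves (ii). □

**Remark 4.1.** The gain over splines is lost with stable matrices, and with bounded alphabets such as those of Del Vecchio *et al.* (2003). Suppose that all permitted eigenvalues have real part at most $\beta-1$, where $\beta\ge1$, and take $y(t)=e^{\beta t}$. For $h=|J|/(n+1)$, the polynomial $(\zeta-1)R(\zeta)$ in (2) has bounded coefficients. Its modulus at $e^{\beta h}$ is at least $h^{n+1}$. Applying this recurrence to the error shows that every permitted moveme has error at least $c_\beta|J|^{n+1}$ on $J$.

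Consequently at least $c_\beta\varepsilon^{-1/(n+1)}$ pieces are necessary, although $y$ is analytic. By Lemma 4.1, any single characteristic polynomial already attains this rate on $C^{n+1}$ when $H$ is free.

### 4.2 Algorithm implementation

The greedy rule of Proposition 2.2 minimizes the number of pieces, but it requires evaluating $E_n$. The rate in Theorem 4.1(i) can also be reached by linear algebra, using $n=\nu_p$.

Rescale an interval $J$ to $[0,1]$, and let $P\in\Pi^p$ be the Taylor polynomial of $f=\dot y$ in the new time variable. Form the matrix whose columns are the coefficient vectors of the $D^kP_i$. Let $\sigma(J)$ be its $(n+1)$st singular value, taken to be zero if $n=s$. Then $\sigma(J)$ is comparable to $w_n(P)$. Bisect until
$$|J|\big(\sigma(J)+|J|^s\big)\le\varepsilon.$$
On each final interval, apply the construction in the proof of Lemma 4.2 to the leading $n$-dimensional singular subspace, and integrate. This gives a moveme with error at most $C\varepsilon$.

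If a final interval $J$ has a parent, then the parent failed the test. Lemma 4.2 gives $\varepsilon\le C|J|^r(F(t)+1)$ for $t\in J$. Integrating $1/|J|$ and using Theorem 4.2 bounds the number of pieces by $C\varepsilon^{-1/r}$.

## 5 Application to Models of Drawing

### 5.1 Decoupled models

In the model that Del Vecchio *et al.* selected for reaching and straight strokes, each coordinate has its own second-order dynamics. Apart from the stability constraint, this is the case $p=1$, $n=2$. For one output we can describe the decomposition of each individual trajectory.

Let $f=\dot y$, $W_0=1$ and $W_m=\det(f^{(i+j)})_{0\le i,j<m}$. Define
$$\kappa(t)=\begin{cases}|W_{n+1}(t)/W_n(t)|,&W_n(t)\ne0,\\0,&W_n(t)=0.\end{cases}$$

**Theorem 5.1.** *Let $r=2n+1$ and let $y\in C^r([0,1],\mathbb R)$ be arbitrary. Then $\kappa^\gamma$ is integrable for every $0<\gamma<1/n$, and*
$$\lim_{\varepsilon\to0}\varepsilon^{1/r}N_n(y,\varepsilon)=\int_0^1\left(\frac{\kappa(t)}{2^{2r-1}r!}\right)^{1/r}dt.\tag{9}$$
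*If the integral is positive, the empirical distribution of the greedy switching times converges weakly to the distribution with density proportional to $\kappa^{1/r}$.*

The proof combines Theorem 4.2 with a local computation. Where $W_n\ne0$, this computation is of the classical Padé type.

**Lemma 5.1.** *Under the hypotheses of Theorem 5.1, for all but countably many $t$,*
$$\lim_{t\in J,\ |J|\to0}\frac{E_n(y,J)}{|J|^r}=\frac{\kappa(t)}{2^{2r-1}r!}.$$

*Proof of Theorem 5.1.* Here $s=2n$ and $\nu_1=n$. By homogeneity, Theorem 4.2 shows that $F^\gamma$ is integrable. By (3) and Lemma 5.1, $\kappa\le CF$ almost everywhere. This proves the first assertion.

Use (4) with $\Phi=E_n(y,\cdot)$ and $a=r$. Its integrand is dominated by $F^{1/r}$. Fix a point $t$ at which Lemma 5.1 holds, and let $\varepsilon\to0$. Along any subsequence with $|J(t)|\to0$, the integrand tends to that of (9).

Along a subsequence where $J(t)$ tends to a nondegenerate interval $J_0$, the integrand tends to zero. In this case $E_n(y,J_0)=0$ by continuity, so $\kappa(t)=0$ by Lemma 5.1. Dominated convergence now gives (9).

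The greedy partition of $[0,\tau]$ is the truncation of that of $[0,1]$. Applying (9) on each $[0,\tau]$ proves the last assertion. □

**Remark 5.1.** For $f(t)=t^n$, the determinant $W_{n+1}$ is a nonzero constant and $W_n$ is a nonzero multiple of $t^n$. Thus the range $\gamma<1/n$ is sharp. For $n=1$ we have $\kappa=|f''-(f')^2/f|$ where $f\ne0$. In that case the integrability is already known from Ghisi and Gobbino (2013), who also obtain the weak endpoint estimate.

### 5.2 Coupled models

For the full-state model $\dot x=Ax+b$, $z=x$, parameter counting predicts the rate $\varepsilon^{-1/(n+2)}$. When $n\ge2$, no finite amount of smoothness guarantees this rate.

**Theorem 5.2.** *Let $p=n\ge2$ and $r\ge n+2$, with $A$ unrestricted. Then*
$$c\,\varepsilon^{-1/\alpha}\le\mathcal N(\varepsilon)\le C\varepsilon^{-1/\alpha},\qquad\alpha=n+2-\frac{n-1}{r-2}.$$

*Proof.* For the lower bound, apply Lemma 4.7 to the $n$ numbers $2,1,\dots,1$. The product in (6) telescopes, giving
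$$r-\frac{(r-3)(r-n-1)}{r-2}=\alpha.$$

For the upper bound, let $f=\dot y$ and $0<L\le1$. Apply Theorem 4.2 to each $f_i$, with smoothness $2$, one output and $\gamma=1/2$. By (4), each component has a partition into at most $C/L$ intervals on which $e_1(f_i,\cdot)\le L^2$. Take a common refinement of these partitions and a uniform one. It has at most $C/L$ intervals $I$, each satisfying
$$|I|\le L,\qquad e_1(f_i,I)\le L^2\quad\text{for all }i.$$

Rescale one such $I$ to $[0,1]$, and let $P\in\Pi^n$ be the Taylor polynomial of $f$. The derivatives of $f-P$ up to order $s$ are bounded by $L^s$. Lemma 4.2 gives $w_1(P_i)\le CL^2$. Adding subspaces gives $w_{|B|}(P_B)\le CL^2$ for every $B$. Take $U$ from Lemma 4.5 with $\ell=1$, and then $Z$ from Lemma 4.3.

Suppose that $|J|\le d\le\operatorname{dist}(J,Z)$, and take $q$ from Lemma 4.3 at a point $t\in J$. The polynomial $q(D)P$ vanishes at $t$, and its derivatives at $t$ are bounded by $Cd^{-n}L^2$. Hence
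$$|q(D)f|\le Cd^{-n}\big(|J|L^2+L^s\big)\quad\text{on }J.$$
By Lemma 4.1 and (3), the position error on the corresponding original interval is at most
$$CL\,d^{-n}|J|^{n+1}\big(|J|L^2+L^s\big).\tag{10}$$

Put $h=L^{s-2}$, and choose a power $\delta\le1$ of $1/2$ in $[h^{n+1},2h^{n+1})$. Divide each regular interval of length $d$ in the $(Z,\delta)$-partition into $\lceil d^{1/(n+1)}/h\rceil$ equal parts. Since $d\ge\delta$, this number is at most $2d^{1/(n+1)}/h$. The total number of parts is therefore at most $C/h$. Each has length at most $hd^{n/(n+1)}$, so (10) is at most $Ch^{n+1}L^{s+1}$.

On the boundedly many residual intervals, use Taylor polynomials of $y$ of degree $n$. Their error is at most
$$(2h^{n+1}L)^{n+1}\le Ch^{n+1}L^{s+1},$$
because $h\le L^{s-n}$.

Altogether we have used at most $C/(Lh)=CL^{-(s-1)}$ pieces, with error at most $Ch^{n+1}L^{s+1}=CL^{(s-1)\alpha}$. Choosing $L$ in terms of $\varepsilon$ completes the proof. □

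For example, first-order coupled movemes approximate planar $C^4$ drawings with worst-case count of order $\varepsilon^{-2/7}$, where parameter counting predicts $\varepsilon^{-1/4}$. The second-order coupled model of Del Vecchio *et al.* has $n=4$ and $p=2$. On $C^7$, Lemma 4.7 with $\lambda=(3,2)$ gives the lower bound $c\,\varepsilon^{-3/19}$, where parameter counting predicts $\varepsilon^{-1/7}$.

## 6 Conclusions

With unrestricted linear dynamics, the unit ball of $C^r([0,1],\mathbb R^p)$ can be decomposed at the optimal rate exactly when the state dimension is at least $(1-2^{-p})(r-1)$. For sufficiently smooth scalar trajectories, formula (9) also gives the leading constant. These counts follow from smoothness alone, so they provide an asymptotic baseline for experiments that seek evidence of motor primitives.

We have not determined the exact exponent when $1<p<n$ and the state dimension is below the threshold. It remains open whether the best of the lower bounds (6) is always attained. Our estimates also leave open the dependence of the constants on $n$, $p$ and $r$.

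## 7 Appendix

### Proof of Lemma 4.1

Rescale $J$ to $[0,1]$. The corresponding monic polynomial has coefficients bounded by $C_0$, and $q(D)f$ is multiplied by $|J|^m$. In the new variable, solve $q(D)v=q(D)f$ with zero initial data. Variation of constants gives $\sup|v|\le C\sup|q(D)f|$. Take $g=f-v$. □

### Proof of Lemma 4.2

Let $U$, of dimension $m$, realize $w=w_m(P)$. Let $\pi$ be the orthogonal projection onto $U$, and put $A=\pi D|_U$. For $v_k=D^kP_i$ we have
$$\|v_k-\pi v_k\|\le w,\qquad\pi v_{k+1}=A\pi v_k+O(w).$$
Since $D$ is bounded on $\Pi$, it follows that $v_k=A^k\pi v_0+O(w)$ for $k\le m$. The characteristic polynomial $q$ of $A$ has bounded coefficients. By the Cayley–Hamilton theorem,
$$\|q(D)P\|\le Cw_m(P).\tag{11}$$
Lemma 4.1 gives $e_m(P)\le Cw_m(P)$.

Conversely, suppose that $\tilde q(D)g=0$ with $\tilde q$ monic of degree $m$, and that $|P-g|\le e$ on $[0,1]$. Let $\mathcal I:C[0,1/2]\to\Pi$ be interpolation at $s$ fixed nodes, and put $U=\mathcal I(\ker\tilde q(D))$. The kernel is translation invariant. Thus $P_i(\cdot+u)$ lies within $Ce$ of $U$ for every $u\in[0,1/2]$. Each $D^kP_i$ is a fixed linear combination of $s$ such translates, so $w_m(P)\le Ce$. This argument needs no bound on the coefficients of $\tilde q$.

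For (5), let $P\in\Pi^p$ be the Taylor polynomial of $f$ at $0$. Then $|D^j(f-P)|\le\eta$ for $j\le s$. By (11) and the inequality just proved, $|q(D)f|\le C(e_m(f)+\eta)$ on $[0,1]$. Apply Lemma 4.1 on $J$. □

### Proof of Lemma 4.3

The Wronskian of a basis of $U$ is a nonzero polynomial of degree at most $s^2$. Let $Z$ consist of $0$, $1$, and those real parts of its complex zeros that lie in $[0,1]$. The Wronskian then has no zero in the open complex disc of radius $d$ about $t$.

Pass to the space of polynomials $\tilde u(\tau)=u(t+d\tau)$. Choose an orthonormal basis of this space, with Wronskian $W$. Orthonormal $n$-tuples in $\Pi$ form a compact set, and none has identically zero Wronskian. Hence $\|W\|\ge c$.

We also have $W(\tau)=W(0)\prod_j(1-\tau/\tau_j)$ with $|\tau_j|\ge1$, so $|W(0)|\ge c$. The Wronskian matrix at $0$ therefore has a bounded inverse. It follows that $\|\tilde u\|\le C\max_{j<n}|\tilde u^{(j)}(0)|$. It also follows that $\tilde u^{(n)}(0)$ is a linear combination of these derivatives, with bounded coefficients independent of $\tilde u$. Undoing the change of variable proves the three assertions. □

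### Proof of Lemma 4.4

For $g\in\Pi$ consider the linear map
$$(b,v)\longmapsto bg+v\pmod{\zeta^s},\qquad b\in\Pi,\quad\deg v\le\ell-2.$$
If $g\ne0$ and $\deg g<\ell$, then $g$ is $\zeta^j$ times a unit modulo $\zeta^s$, for some $j\le\ell-1$. The map is then onto $\Pi$. By compactness, it has a uniformly bounded right inverse for all $g$ in a fixed neighborhood of the set $\{\|g\|=1,\ \deg g<\ell\}$.

Choose $i$ with $\|a_i\|$ maximal, and normalize so that $\|a_i\|=1$. For small $\theta$, the polynomial $a_i$ lies in that neighborhood. We can therefore write $\zeta^k\equiv ba_i+v\pmod{\zeta^s}$ with $\|b\|\le C$. Since $D^s=0$ on $\Pi$,
$$D^kP_i=v(D)P_i+b(D)(a\cdot P)-\sum_{i'\ne i}b(D)a_{i'}(D)P_{i'}.$$
The estimate follows. □

### Proof of Lemma 4.5

It suffices to obtain $\dim U\le n$, since $U$ can then be enlarged. We use induction on $p$, taking $U=0$ when $p=0$.

Let $\pi$ be the orthogonal projection onto a subspace realizing $w_n(P)$, and put
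$$X=\{a\in\Pi^p:\pi(a\cdot P)=0\}.$$
Then $\dim X\ge ps-n$, and $\|a\cdot P\|\le Cw\|a\|$ on $X$.

Suppose first that some nonzero $a\in X$ satisfies $\|a^+\|\le\theta\|a\|$. Let $i$ be given by Lemma 4.4. The other $p-1$ components satisfy the hypotheses of the present lemma with $n-\ell$ in place of $n$. Let $V$ be the subspace obtained for them. By Lemma 4.4, the space
$$U=V+\operatorname{span}\{D^jP_i:j<\ell\}$$
has the required properties.

Otherwise $\|a\|\le\|a^+\|/\theta$ throughout $X$. The space $X^+=\{a^+:a\in X\}$ then has dimension at least $ps-n$. Its orthogonal complement $Y$ in the $p(s-\ell)$-dimensional space $\{a:a^-=0\}$ has dimension at most $n-p\ell$. Set
$$U=\operatorname{span}\{D^kP_i:k<\ell,\ i\le p\}+\{g\cdot P:g\in Y\}.$$
For $\ell\le k<s$, write the unit vector representing $D^kP_i$ as $g+a^+$, with $g\in Y$, $a\in X$ and $\|a^+\|\le1$. Then
$$D^kP_i=(g\cdot P-a^-\cdot P)+a\cdot P.$$
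The term in parentheses lies in $U$, and $\|a\cdot P\|\le Cw/\theta$. □

### Proof of Lemma 4.6

Let $P\in\Pi^p$ be the Taylor polynomial of $f$ at $0$, so that $|D^j(f-P)|\le\eta$ for $j\le s$. Assume that $\eta\le1/2$. Lemma 4.2 gives
$$c\le w_n(P)\le C,\qquad w_{n-(p-|B|)\ell}(P_B)\le C\eta$$
for every nonempty proper $B$.

We first show that, for small $\eta$,
$$\|a\|\le C\big(\|a\cdot P\|+\|a^+\|\big)\qquad\text{for all }a\in\Pi^p.\tag{12}$$
Only the case $a\ne0$, $\|a^+\|\le\theta\|a\|$ needs proof. Take $i$ from Lemma 4.4. Let $V$ realize $w_{n-\ell}$ for the remaining components, with $V=0$ if $p=1$. The enlarged space in Lemma 4.4 has dimension at most $n-1$. Thus
$$c\le w_n(P)\le w_{n-1}(P)\le C\left(\frac{\|a\cdot P\|}{\|a\|}+\eta\right),$$
which proves (12).

Take $U$ from Lemma 4.5 and $Z$ from Lemma 4.3. Let $J$ and $d$ be as in the statement, and fix $t\in J$. The polynomial $q^0$ supplied by Lemma 4.3 satisfies
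$$(q^0(D)D^kP_i)(t)=0\quad(k<\ell),\qquad|(q^0(D)D^kP_i)(t)|\le Cd^{-n}\quad(k\ge\ell).\tag{13}$$
We will correct $q^0$ so that the equalities hold for $f$.

Write $\mathcal Ju=(u^{(j)}(t))_{j<n}$. The polynomial $a\cdot P$ lies within $C\|a^+\|$ of $U$. Since $d\ge\delta$, the last estimate of Lemma 4.3 and (12) give
$$\|a\|\le C_\delta\big(|\mathcal J(a\cdot P)|+\|a^+\|\big).\tag{14}$$

Consider pairs $(b,v)$, where $b$ is a polynomial of degree less than $n$ and $v=(v_{ik})_{i\le p,\,k<s}$ vanishes for $k<\ell$. Define a linear map into $\mathbb R^{ps}$ by
$$\Psi_0(b,v)_{ik}=(b(D)D^kP_i)(t)+v_{ik}.$$
Its adjoint is $a\mapsto(\mathcal J(a\cdot P),a^+)$. By (14), $\Psi_0$ has a right inverse of norm at most $C_\delta$.

Obtain $\Psi$ from $\Psi_0$ by replacing $P_i$ with $f_i$ in the entries with $k<\ell$. Then $\|\Psi-\Psi_0\|\le C\eta$. For $\eta$ small in terms of $\delta$, the map $\Psi$ has a right inverse of norm at most $2C_\delta$. Use it to solve
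$$\Psi(b,v)_{ik}=\begin{cases}-(q^0(D)D^kf_i)(t),&k<\ell,\\0,&k\ge\ell.\end{cases}$$
By (13), the right side is $O(\eta\delta^{-n})$. Reducing $\eta$ once more, we obtain $\|b\|\le1$ and $|v|\le1$.

Put $q=q^0+b$. It is monic and satisfies $|q_j|\le Cd^{j-n}\le C|J|^{j-n}$, with $C$ independent of $\delta$. The function $q(D)f$ and its first $\ell-1$ derivatives vanish at $t$.

For $\ell\le k<s$ we have $(b(D)D^kP_i)(t)=-v_{ik}$. By (13), all derivatives of the polynomial $D^\ell q(D)P$ at $t$ are therefore bounded by $Cd^{-n}$. This polynomial is then bounded by $Cd^{-n}$ on $[0,1]$. Since $n+\ell=s$, the same bound holds for $D^\ell q(D)(f-P)$. Taylor's formula gives
$$|q(D)f|\le Cd^{-n}|J|^\ell\quad\text{on }J.$$
Lemma 4.1 completes the proof. □

### Proof of Lemma 4.7

We first derive a bound for any positive integers $\lambda_1,\dots,\lambda_m$ with $m\le p$ and sum $n+1$. Put $M_0=0$ and $S_i=\{M_{i-1}+1,\dots,M_i\}$. Choose smooth 1-periodic functions $\varphi_i$ with
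$$\varphi_i(u)=\sum_{k\in S_i}e^{ku}\qquad\text{for }0\le u\le1-\frac1{4p}.$$
Let $1\le\omega_1\le\dots\le\omega_m$ and $h>0$. Write $x_i=h\omega_i$, and assume that $(2n+1)x_m\le1/(12p)$. Define
$$y_i(t)=\omega_i^{-r}\varphi_i(\omega_it)\quad(i\le m),\qquad y_i=0\quad(i>m).$$
The $C^r$ norm of $y$ is bounded independently of the $\omega_i$.

Call $t$ *good* if the fractional part of each $\omega_it$ is at most $1-1/(3p)$. The good points of $[0,1]$ have measure at least $2/3$. At a good point, for $0\le l\le2n+1$,
$$y_i(t+lh)=\omega_i^{-r}\sum_{k\in S_i}A_k\xi_k^l,\qquad A_k\ge1,\quad\xi_k=e^{kx_i}.$$
The nodes $\xi_k$ are bounded. For distinct $k\in S_i$ and $k'\in S_{i'}$ they satisfy
$$\xi_k-1\ge x_i,\qquad|\xi_k-\xi_{k'}|\ge\max(x_i,x_{i'}).\tag{15}$$

Suppose that a moveme of order $n$ has error $E$ on $[t,t+(2n+1)h]$. Scale its polynomial $R$ in (2) to have coefficient norm one. Applying the recurrence to the error gives
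$$\Big|\sum_{k\in S_i}A_k(\xi_k-1)R(\xi_k)\xi_k^l\Big|\le CE\omega_i^r,\qquad0\le l<\lambda_i.$$
Inverting this Vandermonde system and using (15) yields
$$|R(\xi_k)|\le CE\omega_i^rx_i^{-\lambda_i},\qquad k\in S_i.$$

Now recover $R$ by Lagrange interpolation at all $n+1$ nodes. By (15), the denominator associated with $k\in S_i$ has modulus at least $x_i^{M_i-1}\prod_{i'>i}x_{i'}^{\lambda_{i'}}$. Therefore
$$1\le CEh^{-r}\max_iX_i,\qquad X_i=x_i^{\,r+1-M_i-\lambda_i}\prod_{i'>i}x_{i'}^{-\lambda_{i'}}.\tag{16}$$

Suppose that $\varepsilon<c\,h^r/\max_iX_i$. By (16), the good points in each interval of an admissible partition lie within $(2n+1)h$ of its right endpoint. Thus $N_n(y,\varepsilon)\ge c/h$. Normalizing $y$ to lie in the unit ball changes only the constants.

For the first assertion, take $m=1$, let $x_1$ be a sufficiently small fixed constant, and let $h\to0$. This gives $\mathcal N(ch^r)\ge c/h$.

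For the second, put $x_i=h^{u_i}$, where
$$u_1=1,\qquad u_{i+1}=u_i\,\frac{r+1-M_i-\lambda_i}{r+1-M_{i+1}}.$$
The hypotheses give $1=u_1\ge\dots\ge u_m>0$, so the requirements on the $\omega_i$ hold for small $h$. The recursion makes all the $X_i$ equal to
$$h^{u_m(r+1-M_m-\lambda_m)}=h^{r-\alpha}.$$
Hence $\mathcal N(ch^\alpha)\ge c/h$. Formula (6) shows that $0<r-\alpha\le r-1$. For $\varepsilon$ bounded away from zero, both assertions follow from $\mathcal N\ge1$. □

### Proof of Lemma 5.1

Suppose that the numbers $f_0,\dots,f_{2m-1}$ have a nonsingular Hankel matrix $(f_{i+j})_{i,j<m}$. Let $G_m(f_0,\dots,f_{2m-1})$ be the unique value of $f_{2m}$ that makes the next Hankel matrix singular, with $G_0=0$. The function $G_m$ is rational, and
$$W_{m+1}/W_m=f^{(2m)}-G_m(f,\dots,f^{(2m-1)}).\tag{17}$$

Solving $\sum_{j<m}q_jf_{k+j}=-f_{k+m}$ for $k<m$ gives a monic $q$ of degree $m$. It also gives a solution of $q(D)g=0$ with $g^{(j)}(t)=f_j$ for $j<2m$. Both depend continuously on the data. Near $t$, this solution satisfies $g^{(2m)}=G_m(g,\dots,g^{(2m-1)})$.

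*Upper bound when $W_n(t)\ne0$.* Put $\beta=W_{n+1}(t)/W_n(t)$ and $h=|J|$. Let $T_J$ be the monic Chebyshev polynomial of degree $r$ on $J$. Its uniform norm is $2^{1-2r}h^r$, and its derivatives of order less than $r$ tend to zero on $J$.

Put $v=y-\beta T_J/r!$. For small $h$, the construction above gives a moveme $z$ whose derivatives at $t$ agree with those of $v$ up to order $r-1$. The parameters of $z$ converge as $h\to0$. By (17), both $z^{(r)}$ and $v^{(r)}$ tend to $y^{(r)}(t)-\beta$ uniformly on $J$. Thus $v-z=o(h^r)$ on $J$, which gives the upper bound.

*Lower bound when $W_n(t)\ne0$.* Choose any moveme $z$ with error at most $E_n(y,J)+h^{r+1}$. By the upper bound, this error is $O(h^r)$. Fix an integer $M>r$ and divide $J$ into $M$ equal steps. Let $\Delta$ be the forward difference quotient for this step.

At each grid point followed by at least $r$ steps, $\Delta^jz\to y^{(j)}(t)$ for $j<r$. By (2), a monic polynomial in $\Delta$ of degree $n$ annihilates $\Delta z$. The matrix $(\Delta^{i+j+1}z)_{0\le i,j\le n}$ is therefore singular. For small $h$ it follows that
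$$\Delta^rz=G_n(\Delta z,\dots,\Delta^{2n}z)\longrightarrow y^{(r)}(t)-\beta.$$
Hence $\Delta^r(y-z)\to\beta$ at all these points.

The grid values of $(y-z)/h^r$ are bounded. Every limit of them is consequently a polynomial on $\{0,1/M,\dots,1\}$, of degree at most $r$, whose coefficient of degree $r$ is $\beta/r!$. As $M\to\infty$, the least maximum modulus of a monic polynomial of degree $r$ on this grid tends to the Chebyshev value $2^{1-2r}$. This gives the lower bound.

*The case $W_n(t)=0$.* Exclude the countably many isolated zeros of $W_1,\dots,W_n$. Choose $m<n$ with $W_m(t)\ne0=W_{m+1}(t)$. The function (17) is of class $C^{2n-2m}$ near $t$, and its zeros accumulate at $t$. By Rolle's theorem, its derivatives up to that order vanish at $t$.

Let $g$ be the solution of order $m$ with the same derivatives as $f$ at $t$ up to order $2m-1$. Differentiating (17) and the equation for $g$ shows successively that $f^{(j)}(t)=g^{(j)}(t)$ for all $j\le2n$. Thus $e_n(f,J)=o(|J|^{2n})$, and (3) gives $E_n(y,J)=o(|J|^r)$. □

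## References

Adamyan, V.M., D.Z. Arov and M.G. Krein (1971). Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sbornik* **15**, 31–73.

Beylkin, G. and L. Monzón (2005). On approximation of functions by exponential sums. *Appl. Comput. Harmon. Anal.* **19**, 17–48.

Birman, M.S. and M.Z. Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sbornik* **2**, 295–317.

Braess, D. (1986). *Nonlinear Approximation Theory*. Springer.

Burchard, H.G. and D.F. Hale (1975). Piecewise polynomial approximation on optimal meshes. *J. Approx. Theory* **14**, 128–147.

Chui, C.K., O. Shisha and P.W. Smith (1974). Padé approximants as limits of best rational approximants. *J. Approx. Theory* **12**, 201–204.

Colombini, F., E. Jannelli and S. Spagnolo (1983). Well-posedness in the Gevrey classes of the Cauchy problem for a nonstrictly hyperbolic equation with coefficients depending on time. *Ann. Scuola Norm. Sup. Pisa* (4) **10**, 291–312.

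Colombini, F. and N. Lerner (2003). Une procédure de Calderón–Zygmund pour le problème de la racine $k$-ième. *Ann. Mat. Pura Appl.* **182**, 231–246.

Del Vecchio, D., R.M. Murray and P. Perona (2003). Decomposition of human motion into dynamics-based primitives with application to drawing tasks. *Automatica* **39**, 2085–2098.

DeVore, R.A. (1998). Nonlinear approximation. *Acta Numerica* **7**, 51–150.

Ghisi, M. and M. Gobbino (2013). Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Ann. Scuola Norm. Sup. Pisa* (5) **12**. arXiv:1107.2694.

Kung, S.Y. (1978). A new identification and model reduction algorithm via singular value decomposition. In: *Proc. 12th Asilomar Conference on Circuits, Systems and Computers*, pp. 705–714.

McClure, D.E. (1975). Nonlinear segmented function approximation and analysis of line patterns. *Quart. Appl. Math.* **33**, 1–37.

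Plonka, G., Y. Riebe and A. Cuyt (2026). Approximation by short exponential sums with geometric error decay based on Gauss quadrature. arXiv:2606.03855.

Sternad, D. and S. Schaal (1999). Segmentation of endpoint trajectories does not imply segmented control. *Exp. Brain Res.* **124**, 118–136.
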